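# Minimax Exponents for Decision-Tree Routing under Explicit Inference Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

How many labels does a router need when it pays for its own decisions? We study bounded squared loss and decision-tree gates that pay a price $\lambda$ for each test executed. The competitor is the best gate of any size and depth. Suppose that routing can save at most $L\lambda$ on every subpopulation; this always holds with $L=1/\lambda$. For binary tests, let $s\ge0$ be the least number satisfying

$$\max_{1\le r<L}\ \sum_{i=1}^r\Big(\frac{L-r}{L-r+i}\Big)^s\le1 .$$

With $n$ labels and at most $S\ge n$ tests and experts, the excess risk can be made $O\big((\log S/n)^{\min\{1/2,\,1/(1+s)\}}\big)$. A matching lower bound holds when $\lambda L$ is below an absolute constant. The root-$n$ regime ends at $L=2+\sqrt2$, where our upper bound has one extra logarithm. For ordinary classification and regression trees at small prices, minimizing the priced training objective gives a polynomial rate under every distribution with outcomes in $[0,1]$, without a depth limit or further regularization. In that setting we determine the worst-case exponent of the label requirement up to an additive constant. The main tool is a sharp Kraft-type inequality for cost-optimal trees. Our lower bounds use test families that grow with $n$, and we make no claim of efficient training.

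## 1. Introduction

A router spends computation twice: first to choose an expert, then to run it. Chauhan (2026) measures both expenses and finds that a one-query gate does not improve the aggregate accuracy–cost frontier of a regression benchmark. The theory in that paper charges only for the expert. Known expert costs then cancel from the estimation error, and an imposed depth or leaf limit controls the gate's capacity.

We put the gate's cost in the objective and remove the capacity limit. This changes what can be learned. If tests are free, no useful distribution-free rate against all trees is possible, because a tree can encode an arbitrary table (Devroye, 1982). Limiting the *average* depth still leaves an exponential label requirement (Proposition 5). A positive *price* gives a polynomial one.

The reason is that an optimal gate must justify its remaining cost at every node, including rarely visited ones. Such a gate can be arbitrarily deep, since past tests are sunk costs. However, its node probabilities must decay at least as fast as a power law. We find the exact worst-case power and show that it determines the minimax learning rate. To our knowledge, neither this exponent nor the threshold at which root-$n$ learning fails was previously known.

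## 2. Gates, prices, and routing opportunity

A *system* consists of experts $f_0,\dots,f_{K-1}:\mathcal X\to[0,1]$, their costs $c_a\ge0$, and $J$ tests $\mathcal X\to\{0,\dots,M-1\}$ of unit cost, where $M\ge2$. Its size is at most $S$ if $J,K\le S$. Outcomes satisfy $Y\in[0,1]$. We fix $0<\lambda\le1$ and assume $\lambda c_a\le1$. Logarithms are natural unless marked.

**Query contract.** A gate $T$ is a finite tree with tests at internal nodes and experts at leaves. It executes $D_T(x)$ tests and then calls expert $T(x)$. Its risk is

$$\mathcal R(T)=\mathbb E\big[(Y-f_{T(X)}(X))^2+\lambda c_{T(X)}+\lambda D_T(X)\big].\tag{1}$$

Excess risk is $\mathcal E(T)=\mathcal R(T)-\inf_{T'}\mathcal R(T')$, with the infimum over all gates. Tests are arbitrary functions, so they may be feature thresholds or quantized model outputs. The learner knows the system, sees $n$ independent copies of $(X,Y)$, and evaluates everything for free during training. The lower bounds also cover randomized gates.

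**Stake.** Put $q_a(x)=\mathbb E[(Y-f_a(X))^2\mid X=x]+\lambda c_a$. A distribution has *stake at most $L$* if every input event $A$ of positive probability satisfies

$$\min_a\mathbb E[q_a\mid A]-\mathbb E[\min_a q_a\mid A]\le\lambda L.\tag{2}$$

Thus $L$ bounds the value of perfect routing, measured in test prices. Condition (2) always holds with $L=1/\lambda$, by choosing the cheapest expert. It also holds if an expert of cost at most $L$ has the smallest conditional squared error everywhere. That is the usual setting of routing between a strong model and cheaper substitutes.

## 3. A power law and the minimax exponent

For $L>1$, define

$$\Psi_L(s)=\max_{r\in\mathbb N,\ 1\le r<L}\ (M-1)\sum_{i=1}^r\Big(\frac{L-r}{L-r+i}\Big)^s,\qquad s(L)=\min\{s\ge0:\Psi_L(s)\le1\}.\tag{3}$$

The function $\Psi_L$ is continuous and decreases strictly to zero.

**Theorem 1 (Optimal gates obey a power law).** *Let $s>0$ and $s\ge s(L)$. Under stake at most $L$, every optimal gate has at most*

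$$C\,u^{-s/(1+s)}$$

*internal nodes reached with probability greater than $u$, for all $0<u<1$. The constant depends only on $L,M,s$.*

*If $s=s(L)>0$ and $\lambda$ is small enough in terms of $L,M$, then for each $u$ some system, distribution and optimal gate attain this bound up to a constant.*

The bound involves neither the number of tests nor the number of experts. In the extremal tree, a block of at most $r$ tests either finds a free, correct expert or leads to a fresh block. The cost of each block exactly equals its expected benefit. Equation (3) chooses the block that sustains the most branching.

**Theorem 2 (Minimax excess risk).** *Let $n\ge2$, $\rho=\log(Sn)/n\le1$ and $s=s(L)$. Constants below depend only on $L,M$.*

*(i) There is a learner, not using $L$, such that for every system of size at most $S$ and every distribution of stake at most $L$,*

$$\mathbb E\,\mathcal E(\widehat T)\le C\begin{cases}\rho^{1/2},&s<1,\\ \rho^{1/2}\log(2/\rho),&s=1,\\ \rho^{1/(1+s)},&s>1.\end{cases}\tag{4}$$

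*(ii) Suppose $\lambda\le\lambda_0(L,M)$ and $S\ge n\ge n_0(L,M)$. There is a system of size at most $S$ on which every learner has, for some distribution of stake at most $L$,*

$$\mathbb E\,\mathcal E(\widehat T)\ge c\,\lambda\,\rho^{\min\{1/2,\,1/(1+s)\}}.\tag{5}$$

*For binary tests, $\lambda_0\ge c_0/L$ with an absolute constant $c_0>0$.*

At a fixed price and for $s\ne1$, these bounds match up to constants, including the logarithm of the system size.

For binary tests, $s(L)=1$ exactly at $L=2+\sqrt2$. Indeed, put $t=L-2$. The $r=2$ term of $\Psi_L(1)$ is $t/(t+1)+t/(t+2)$, which crosses one at $t=\sqrt2$. Up to that point the terms $r=1,3$ are below one. The rate exponent falls to $1/3$ at $L\approx5.42$ and to $1/4$ at $L\approx7.02$.

Adding an expert whose conditional score is everywhere at least that of an existing expert changes neither the stake nor the optimum. Such additions can exhaust the depth of a shared greedy learner (Chauhan, 2026, Theorem 2). In (4), they affect only $\log S$.

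The next result needs no stake assumption. Consider axis-aligned threshold trees on $\mathbb R^p$ with constant leaves, and the objective of expected loss plus $\lambda\,\mathbb E D_T$. Put $G=1/2$ for binary classification with zero–one loss. Put $G=1/4$ for squared-loss regression with outcomes and leaf values in $[0,1]$.

**Theorem 3 (The price is a sufficient regularizer).** *Let $L=G/\lambda\ge16$, $M=2$ and $\alpha=1/(1+s(L))$. Constants below depend only on $\lambda$.*

*(i) Let $n\ge2$, and let $\widehat T$ minimize the empirical objective over all trees, with every internal node receiving a training point. On every sample, $\widehat T$ has at most $Cn^{1-\alpha}$ splits. Under every distribution,*

$$\mathbb E\,\mathcal E(\widehat T)\le C\log(pn)\,n^{-\alpha}.\tag{6}$$

*(ii) For large $n$ and $p=n$, every learner has, for some distribution with independent binary features and noiseless labels,*

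$$\mathbb E\,\mathcal E(\widehat T)\ge c\,n^{-1/(L\log2-\log L-6)}.\tag{7}$$

**Corollary 4 (Small prices).** *For binary tests, as $L\to\infty$,*

$$1+s(L)=L\log2-\log L+O(1).$$

Thus the reciprocal exponents in (6) and (7) differ by a bounded amount. Suppose the feature count may grow polynomially with $n$. Up to logarithms, the worst-case number of labels that regression trees need for excess risk $\varepsilon$ then lies between two quantities of the form

$$(1/\varepsilon)^{\frac{\log 2}{4\lambda}-\log\frac1\lambda+O(1)}.$$

An average budget gives no comparable guarantee, although a price is its Lagrange multiplier.

**Proposition 5 (Average budgets need exponentially many labels).** *In either setting of Theorem 3, let $k=\lceil\log_2(2n)\rceil$ and $1<b\le k+1$. For every learner, even one with unlimited inference cost, there is a distribution on $k+1$ binary features with two properties. A tree of expected depth $b$ has zero prediction loss, and the learner's expected prediction loss is at least $G(b-1)/(2k)$.*

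A budget can fund a large table for a rare subpopulation. A fixed price rules this out, because the table must pay for itself on that subpopulation. All proofs are in Appendix A.

## 4. Relationship to budgeted prediction and tree complexity

**Learning with test costs.** Objectives like (1) are established (Greiner et al., 2002; Dulac-Arnold et al., 2011; Nan & Saligrama, 2017). Greiner et al. are the closest predecessor: they study PAC learning with priced tests and obtain positive results under limits on the number of tests. Saad & Blanchard (2021) compete with the best single expert under query limits. Xu et al. (2026) obtain minimax rates under deployment budgets in a Hölder model. Our competitor has no imposed depth limit, and we assume no smoothness. Approximation algorithms for adaptive testing (Chen et al., 2017; Navidi et al., 2020) address computation under a known distribution.

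**Generalization of trees.** Bounds that exploit uneven node probabilities are due to Golea et al. (1997), Mansour & McAllester (2000), and Scott & Nowak (2006). Our penalty combines that idea with standard chaining. The new step is Theorem 1, which shows that cost optimality forces the probabilities to be uneven.

**Planning and coding.** In discounted planning, branching and discounting jointly determine a polynomial exponent (Kearns et al., 2002; Bubeck & Munos, 2010). Bubeck and Munos also find a transition from root-$n$ behavior. It is classical that bounded expected remaining time gives a geometric tail. Treating $1-1/L$ as a discount would suggest $s=\log M/\log(L/(L-1))$. That calculation ignores the branches spent on stopping, so it misses both $2+\sqrt2$ and the term $-\log L$. Our use of Hölder's inequality with a Kraft-type sum is in the tradition of Campbell (1965).

**Power-law learning curves.** Hutter (2021) and Michaud et al. (2023) derive learning curves from an assumed Zipf law. Mandelbrot (1953) obtains such a law by optimizing word frequencies against a coding cost. Here the input law is arbitrary, and the power law is an upper envelope for the tree that a rational gate chooses to use. Our lower bounds use the familiar unseen-mass argument. Their additional task is to exclude every shortcut through the tests.

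## 5. Implications and limitations

An expert's known cost shifts the decision boundary. A price on the gate's tests also controls how quickly the optimal system can be learned. When the routing opportunity is worth only a few tests, unrestricted routing has the same worst-case rate as selecting one expert. A larger opportunity makes deeper routing worthwhile and raises the exponent of the label requirement.

These are worst-case statements, and they do not explain a particular benchmark result. The constants depend on $L$, and the rates are slow when $L$ is large. Both learners solve global optimization problems, so the guarantees do not cover greedy CART. We assume equal test costs. The lower bounds use a growing number of tests, and fixed-dimensional threshold trees may be easier. Two gaps remain: one logarithm at $s(L)=1$, and an additive constant in the label exponent of Theorem 3.

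## Impact Statement

This work is theoretical. Its objective averages loss and cost over a population and gives no accuracy guarantee for an individual or a small group.

## A. Proofs of the power law and learning rates

For a given $s>0$, write $\beta=s/(1+s)$ and $\alpha=1-\beta$. Repeating a test on a path is useless, so every finite system has an optimal gate.

### A.1. Proof of the bound in Theorem 1

Fix a tree and an input law. Let $\mu(v)$ be the probability of reaching $v$, and ignore nodes of probability zero. Let $\tau(v)$ be the conditional expected number of remaining tests, including the one at $v$. Thus $\tau=0$ at leaves. Call the tree *admissible* if $\tau\le L$ everywhere.

An optimal gate is admissible. On the event $A$ of reaching $v$, its remaining risk is at least $\mathbb E[\min_aq_a\mid A]+\lambda\tau(v)$. A single leaf achieves $\min_a\mathbb E[q_a\mid A]$, so (2) gives $\tau(v)\le L$. The rest of the argument uses only admissibility.

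For an internal node put $W(v)=\mu(v)(\tau(v)-1)$. This is the sum of $\mu$ over its strict internal descendants.

**Lemma 6 (Kraft-type inequality).** *Suppose $\Psi_L(s)\le1$. In an admissible tree, every antichain $\mathcal A$ of internal nodes satisfies*

$$\sum_{v\in\mathcal A}\big(W(v)/L\big)^\beta\le1.$$

*Proof.* For integers $0\le r<L$, put $A_r=(M-1)\sum_{j=0}^{r-1}(L-j)^{-s}$, with $A_0=0$. The hypothesis says that $A_r^{1/s}\le1/(L-r)$. For $0\le\tau\le L$, define

$$g(\tau)=\max_{0\le r<L,\ r\le\tau}A_r^{1/s}(\tau-r).$$

Then $0\le g\le1$. Taking $r=1$ gives $g(\tau)\ge(\tau-1)/L$ for $\tau\ge1$.

Consider an internal node with remaining depth $\tau$. Its children have conditional probabilities $\pi_c$ and remaining depths $\tau_c$, so $\sum_c\pi_c\tau_c=\tau-1$. We claim

$$\sum_c\big(\pi_cg(\tau_c)\big)^\beta\le g(\tau)^\beta.\tag{8}$$

Let $r_c$ attain $g(\tau_c)$. Choose a child $c_0$ with the smallest $r_c$, and call this value $r$. Since $\tau_c\le L$, every other child satisfies

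$$g(\tau_c)\le\frac{\tau_c-r_c}{L-r_c}\le\frac{\tau_c-r}{L-r}.$$

Put $a_{c_0}=A_r$ and $a_c=(L-r)^{-s}$ for the other children. Using $\beta/s=1-\beta$ and Hölder's inequality,

$$\sum_c\big(\pi_cg(\tau_c)\big)^\beta\le\sum_ca_c^{1-\beta}\big(\pi_c(\tau_c-r)\big)^\beta\le\Big(\sum_ca_c\Big)^{1-\beta}(\tau-1-r)^\beta.$$

If $\tau=r+1$, the right side is zero. Otherwise $r+1<\tau\le L$ and $\sum_ca_c\le A_{r+1}$, so it is at most $g(\tau)^\beta$. This proves (8).

Multiply (8) by $\mu(v)^\beta$ and apply it from the root down to $\mathcal A$. The result is $\sum_{\mathcal A}(\mu(v)g(\tau(v)))^\beta\le1$. The lower bound on $g$ finishes the proof. $\square$

Put $\theta=1-1/L$. An internal child $c$ of $v$ satisfies $W(c)\le\theta\mu(c)\tau(c)\le\theta W(v)$. Hence, for each $k\ge0$, the nodes with $W\in(u\theta^{-k},u\theta^{-k-1}]$ form an antichain. By Lemma 6, there are at most $(L/u)^\beta\theta^{k\beta}$ of them.

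Every nonroot internal node with $\mu>u$ has a parent with $W>u$. The number $N(u)$ of internal nodes with $\mu>u$ therefore satisfies, for $0<u\le1$,

$$N(u)\le1+\frac{M(L/u)^\beta}{1-\theta^\beta}\le Cu^{-\beta}.\tag{9}$$

Summing over dyadic ranges also gives

$$\sum_{v\text{ internal}:\ \mu(v)\le u}\mu(v)\le\sum_{k\ge0}u2^{-k}N(u2^{-k-1})\le Cu^\alpha.\tag{10}$$

Sharpness is proved in A.3.

### A.2. Proof of Theorem 2(i)

**A uniform deviation bound.** To *prune* a gate at an antichain is to replace each of those subtrees by a leaf calling expert $0$. The antichain may contain leaves. Let $T_0$ be the single leaf calling expert $0$.

A *step* consists of a gate $T''$ and a pruning $T'$ of it. Associate three quantities with a step:

- $N$, the total number of nodes of $T''$;
- $U$, the event of reaching a pruned node;
- $h$, one plus the largest number of tests removed from a path.

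The difference $\varphi$ between the priced losses of $T''$ and $T'$ satisfies $|\varphi|\le2h\mathbf 1_U$. There are at most $(4S)^N$ steps with a given $N$: list the nodes in preorder, recording each label and whether the node is pruned.

Write $P$ and $P_n$ for the population and empirical laws. Put $\kappa=\log(32Sn^2)$ and $x=N\kappa/n$. By Bernstein's inequality and a union bound, with probability at least $1-n^{-2}$ every step satisfies

$$|(P-P_n)\varphi|\le2h\big(\sqrt{2P(U)x}+\tfrac43x\big),\qquad |P(U)-P_n(U)|\le\sqrt{2P(U)x}+\tfrac23x.$$

The second bound implies that each of $P(U),P_n(U)$ is at most twice the other plus $4x$. For a law $Q$, define the step's width as

$$w_Q=9h\big(\sqrt{Q(U)x}+x\big).$$

On the same event, $|(P-P_n)\varphi|\le w_{P_n}\le3w_P$.

Let $\operatorname{pen}(T)$ be the least total $w_{P_n}$ along a chain of steps from $T_0$ to $T$. Let $\mathcal R_n$ be the empirical version of (1). Telescoping gives, simultaneously for all gates,

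$$\big|(\mathcal R-\mathcal R_n)(T)-(\mathcal R-\mathcal R_n)(T_0)\big|\le\operatorname{pen}(T).\tag{11}$$

The learner minimizes $\mathcal R_n+\operatorname{pen}$ over gates that repeat no test on a path. By (11), $\mathcal R(\widehat T)\le\mathcal R(T)+2\operatorname{pen}(T)$ for each such gate $T$.

**Chaining an admissible gate.** Let $T$ be admissible under $Q$. Put $T^{(0)}=T_0$. For $k\ge1$, obtain $T^{(k)}$ by pruning at the topmost internal nodes of $Q$-probability at most $2^{-k}$.

For the step from $T^{(k)}$ to $T^{(k+1)}$, (9) and (10) give $N\le C2^{k\beta}$ and $Q(U)\le C2^{-k\alpha}$. The tests added on a path have probabilities in $(2^{-k-1},2^{-k}]$. Admissibility at the first of them bounds the sum of these probabilities by $L2^{-k}$, so $h\le2L+1$. The total $Q$-width up to $T^{(m)}$ is consequently at most

$$C\sum_{k<m}\Big(2^{k(\beta-1/2)}\sqrt{\kappa/n}+2^{k\beta}\kappa/n\Big).\tag{12}$$

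Apply this to an optimal gate with $Q=P$ and $s=\max\{s(L),1/2\}$. By (10), $\mathcal E(T^{(m)})\le C2^{-m\alpha}$. Take $m=\lceil\log_2(2/\rho)\rceil$ and note that $\kappa/n\le7\rho$. The cases $\beta<1/2$, $\beta=1/2$ and $\beta>1/2$ of (12) give the three rates in (4).

It remains to handle the exceptional event. Comparison with $T_0$ always gives $\operatorname{pen}(\widehat T)\le2$, so $\widehat T$ has at most $n$ nodes. That event therefore contributes at most $(n+2)/n^2$. $\square$

### A.3. Proof of Theorem 2(ii) and sharpness in Theorem 1

**The extremal block.** Suppose $s=s(L)>0$. Let $r$ attain $\Psi_L(s)=1$, and put

$$t=L-r,\qquad x_i=\Big(\frac t{t+i}\Big)^{s+1},\qquad z_i=(M-1)x_i\quad(1\le i\le r),\qquad z_0=1-\sum_{i=1}^rz_i.$$

Equation (3) gives $\sum_{i\ge1}z_i(t+i)=t$, so $tz_0=\sum_{i\ge1}iz_i>0$. Thus

$$(M-1)\sum_{i=1}^rx_i^\beta=1,\qquad \sum_{i=1}^riz_i+rz_0=Lz_0.\tag{13}$$

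Write $B=1/\lambda$ and assume

$$B\ge L+1/z_r.\tag{14}$$

When $s>1$, this condition defines $\lambda_0$.

**The system.** Fix $0<u<1$. Build a tree whose children are indexed by pairs $(i,j)$, with $1\le i\le r$ and $1\le j<M$. The root has mass $m=1$, and child $(i,j)$ has $x_i$ times its parent's mass. Expand exactly the nodes of mass greater than $u$. Call the unexpanded nodes the *frontier* $\mathcal F$.

Frontier masses lie in $(x_ru,u]$, and (13) gives $\sum_{\mathcal F}m(w)^\beta=1$. Therefore

$$u^{-\beta}\le|\mathcal F|\le(x_ru)^{-\beta},\qquad \sum_{w\in\mathcal F}m(w)\ge(x_ru)^\alpha.\tag{15}$$

The first identity in (13) forces at least two children per expanded node. The number of expanded nodes thus lies between $|\mathcal F|/(rM)$ and $|\mathcal F|$.

For each expanded node $w$, the input contains an independent variable $\xi_w$. It equals $(i,j)$ with probability $x_i$ and $0$ with probability $z_0$. There are $r$ tests at $w$. Test $i$ returns $j$ if $\xi_w=(i,j)$, and returns $0$ otherwise. A *walk* starts at the root and follows these variables until it meets $\xi_w=0$ or reaches the frontier.

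The outcome $Y$ is an independent fair bit contained in the input and read by no test. Each expert is either right, returning $Y$, or wrong, returning $1-Y$. There are three kinds.

- A fallback expert costs $L$ and is always right. It ensures stake at most $L$.
- For each depth $k$, a free expert $g_k$ is right exactly when the walk stops at an expanded node of depth $k$.
- There are $K'$ free frontier experts, all wrong unless the walk reaches $\mathcal F$. Their errors are further input bits. Given all the $\xi$'s, the law of those bits depends only on the walk's endpoint.

Measure risk in units of $\lambda$, so that a wrong expert costs $B$. At a frontier node, let $V(w)\le L$ be the least conditional risk of an expert. At an expanded node, define

$$V(w)=Lz_0+\sum_{i,j}x_iV(w_{ij})\le L,\tag{16}$$

where $w_{ij}$ is its child $(i,j)$.

**Lemma 7 (No shortcut helps).** *For any frontier error probabilities, the optimal risk is $\lambda V(\mathrm{root})$.*

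*Proof.* Follow the walk, executing the tests at each node in the order $1,\dots,r$ until one is nonzero. Call the best expert at the endpoint. By (13), this gate attains (16).

For the converse, consider the subproblem in which the walk starts at $w$ and only tests in its subtree are available. We show by induction that every randomized gate costs at least $V(w)$. This is immediate at the frontier.

Let $w$ be expanded and have depth $k$. Condition on $\xi_w=(i,j)$. Tests outside the subtree of $w_{ij}$ are then constants or independent randomness. Expert $g_k$ is wrong, and replacing it by the fallback would save $B-L$. By induction, the expected cost of the tests inside that subtree and the final expert is at least

$$V(w_{ij})+(B-L)\Pr\big(\text{call }g_k\mid\xi_w=(i,j)\big).$$

If $\xi_w=0$, every expert other than $g_k$ costs at least $L$. The total cost is therefore at least $\sum_{i,j}x_iV(w_{ij})+Z$, where

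$$Z=\mathbb E[\text{number of tests at }w]+L\Pr(\xi_w=0,\text{ do not call }g_k)+(B-L)\Pr(\xi_w\ne0,\text{ call }g_k).$$

It suffices to show $Z\ge Lz_0$. Fix the gate's randomness and all other $\xi$'s, which are independent of $\xi_w$. Follow the branch on which all tests at $w$ return zero. If it does not call $g_k$, the middle term is $Lz_0$.

Otherwise, each test $i$ omitted on this branch contributes $(B-L)z_i\ge1$ to the last term, by (14). This pays for appending that test to the branch. Hence $Z$ is at least the expected cost of scanning all $r$ tests in some order until one is nonzero. Since $z_1\ge\dots\ge z_r$, the best order is $1,\dots,r$. Its cost is $Lz_0$ by (13). $\square$

The optimal gate just described has an internal node of probability $m(w)>u$ for every expanded $w$. With (15), this proves sharpness in Theorem 1.

**The lower bound for $s(L)>1$.** Put $K'=\lfloor S/2\rfloor$ and $u=\log_2(K'-1)/(2n)<1$. Since $S\ge n$, we have $u\asymp\rho$. The system has $O(n^\beta)$ tests and $K'+O(\log n)$ experts, so its size is at most $S$ for large $n$.

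Draw an independent uniform index $\sigma_w\in\{1,\dots,K'\}$ for each $w\in\mathcal F$. At $w$, frontier expert $\sigma_w$ is always right. The other frontier experts err independently with probability $1/2$. A gate that knows $\sigma$ has $V(w)=0$ on the frontier.

Given the sample, $\sigma_w$ is uniform among the experts with no observed error at $w$. By Markov's inequality, with probability at least $1/2$ no more than $\log_2(K'-1)$ training walks end at $w$. In that case a second expert has no observed error with probability at least

$$1-\big(1-1/(K'-1)\big)^{K'-1}\ge1/2.$$

Every frontier expert then has posterior error probability at least $1/4$ at $w$. So the posterior-mean distribution has $\lambda V(w)\ge\min\{1/4,\lambda L\}\ge\lambda L/4$.

Risk is linear in the distribution, and Lemma 7 applies to the posterior mean. By (16), $V(\mathrm{root})$ is a fixed constant plus $\sum_{\mathcal F}m(w)V(w)$. Every learner therefore has Bayes excess risk at least

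$$\frac{\lambda L}{16}\sum_{w\in\mathcal F}m(w)\ge\frac{\lambda L}{16}(x_ru)^\alpha.$$

This proves (5) in this case.

**The lower bound for $s(L)\le1$.** Here $\lambda_0=1/L$, and the argument is the standard one for selection. Use no informative tests, the same fallback, and $K'=\lfloor S/2\rfloor\ge16$ free experts with independent errors. Each errs with probability $\gamma=\lambda L/2$, except a uniformly chosen one with error probability $\gamma-\Delta$. Take $\Delta=(\gamma/4)\sqrt{\log K'/n}$.

The sample's relative entropy from the law with all error probabilities equal to $\gamma$ is at most $n\Delta^2/(\gamma(1-\gamma))\le(\log K')/16$. By Fano's inequality, the learner misses the best expert with probability at least $1/2$. Its excess risk is at least $\Delta/2$, proving (5). The estimate $\lambda_0\ge c_0/L$ is in A.6. $\square$

### A.4. Proof of Theorem 3(i)

On any subpopulation, some constant leaf has loss at most $G$. Hence $\widehat T$ is admissible under $P_n$. Equation (9) with $u=1/(2n)$ gives its size bound. Each split separates training points, so there are also fewer than $n$ splits. Each dyadic range of probabilities contributes at most $2L$ nodes to a path, so the depth is $O(\log n)$.

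We reduce to a finite system that does not depend on the sample. Put $H=pn^3$. For each coordinate, take the open and closed half-lines ending at its population quantiles of orders $1/H,\dots,(H-1)/H$. Include the two constant tests. The open gaps between these quantiles, including the unbounded gaps, have probability at most $1/H$.

With probability at least $1-1/n$, no gap contains two training points. Each threshold of $\widehat T$ then agrees on the sample with one of these tests, and differs from it on population mass at most $1/H$. Replace all thresholds accordingly and round leaf values to multiples of $1/n$. The resulting tree $\widetilde T$ is admissible under $P_n$. Its empirical and population risks differ from those of $\widehat T$ by $O(1/n)$, since the population path changes with probability at most $n/H$.

For the comparator, choose a finite tree within $1/n$ of the infimum risk. Replace it by an optimal tree on the same finite set of tests, which is admissible under $P$. Take $n<2^m\le2n$, prune this tree at probability $2^{-m}$, and round its leaves. The result $T^\circ$ has $O(n)$ tests and excess risk $O(n^{-\alpha})$ by (9) and (10). Add its tests to the system. The system now has size $O(p^2n^3)$.

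Since $L\ge16$, we have $\beta>1/2$. Also $\widetilde T^{(m)}=\widetilde T$ under $P_n$. Applying (12) with $Q=P_n$ and with $Q=P$ gives

$$\operatorname{pen}(\widetilde T)+\operatorname{pen}(T^\circ)\le C\log(pn)\,n^{-\alpha}.$$

Empirical optimality gives $\mathcal R_n(\widetilde T)\le\mathcal R_n(T^\circ)+O(1/n)$. Equation (11) now yields the bound in (6) on the good events. The exceptional events contribute $O(\log n/n)$ by the depth bound. $\square$

### A.5. Proof of Theorem 3(ii)

Consider a finite binary tree with a separate independent feature bit at each node. A walk follows the bits at branching nodes, whose branch probabilities lie in $[1/3,2/3]$. It ends at one of two kinds of terminal node.

- At an *answer node*, the bit is fair and equals $Y$ up to a known flip.
- At a *void node*, $Y$ is a fair coin independent of all features.

Let $\Lambda$ be the number of branching nodes visited, plus $1$ at an answer node or $2$ at a void node. Let $\Lambda_v$ be the same quantity for a walk started at $v$.

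**Lemma 8 (Reading out of order does not help).** *If $\mathbb E\Lambda_v\le L-2$ for all $v$, every randomized tree has priced risk at least $\lambda\,\mathbb E\Lambda$.*

*Proof.* Fix a transcript $\omega$, meaning a set of features and their observed values. Let $n_v$ count its features in the subtree of $v$. Let $b_v$ be the conditional probability that the walk from $v$ ends at an answer node already read. We show by induction that

$$F(v):=\mathbb E[\Lambda_v\mid\omega]-n_v+Lb_v\le L.$$

If $n_v=0$, then $F(v)=\mathbb E\Lambda_v\le L-2$. A read answer node has $F=L$, and a read void node has $F=1$. If a branching node has been read and points to child $c$, then $F(v)\le F(c)$.

At an unread branching node with branch probabilities $\pi_c$,

$$F(v)=1+\sum_c\pi_cF(c)-\sum_c(1-\pi_c)n_c.$$

If both children have $n_c\ge1$, the last sum is at least one, so $F(v)\le L$. If exactly one does, let $\pi\ge1/3$ be the other child's probability. Then

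$$F(v)\le1+(1-\pi)L+\pi(L-2)-\pi\le L.$$

At the root this says $\mathbb E[\Lambda\mid\omega]\le|\omega|+L(1-b_{\rm root})$. Unless the walk ends at a read answer node, $Y$ is conditionally fair. Any prediction thus has conditional loss at least $G(1-b_{\rm root})$. Since $G=\lambda L$, averaging over the final transcript proves the lemma. $\square$

**The construction.** Put $d=2/(L-3)$ and choose $r$ with $3d/2\le2^{1-r}<3d$. Since $L\ge16$, we have $3\le r\le\log_2L$.

A block is a chain of $r$ branching nodes. At each of the first $r-1$, a fair bit either continues the chain or starts a new block. The last node leads to an answer node with probability $2^{r-1}d\in(1/3,2/3]$, and otherwise starts a new block. A block thus answers with probability $d$. Its other exits have probabilities

$$x_i=2^{-i}\quad(i<r),\qquad x_r=2^{1-r}-d.$$

Expand blocks reached with probability greater than $u=1/(2n)$. Replace each remaining block by a frontier node $w$ with a fair bit. There $Y$ equals that bit flipped by a hidden sign $\sigma_w$. Draw the signs independently and uniformly.

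Let $a\in(0,1)$ solve $\sum_ix_i^{1-a}=1$. As in (15), the frontier has mass at least $cn^{-a}$. The tree has $O(n^{1-a})$ nodes, so $n$ features suffice for large $n$.

In the posterior-mean distribution, a frontier node is an answer node if a training walk reached it, and is void otherwise. From any position in a block, the expected number of remaining branching nodes in that block is below two. The probability of reaching the block's answer node is at least $d$. Induction from the frontier therefore gives

$$\mathbb E\Lambda_v\le2+d+(1-d)(L-2)=L-2.$$

Lemma 8 applies. A tree that knows the signs follows the walk with zero loss and pays one test at each terminal node. The learner's Bayes excess risk is thus at least $\lambda$ times the expected void mass. Each frontier node is void with probability at least $1/2$, so this is at least $cn^{-a}$.

**The exponent.** Since $x^{-a}-1\ge a\log(1/x)$,

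$$d=\sum_ix_i(x_i^{-a}-1)\ge a\sum_ix_i\log(1/x_i).$$

Moreover,

$$\sum_ix_i\log_2(1/x_i)\ge2-(r+1)2^{1-r}+(r-1)(2^{1-r}-d)\ge2-(r+5)d.$$

Hence $1/a\ge(L-r-8)\log2\ge L\log2-\log L-6$, which proves (7). $\square$

### A.6. Proof of Corollary 4 and the price threshold

Write $s=s(L)$. Comparing (6) and (7) as $n\to\infty$ gives, for $L\ge16$,

$$1+s\ge L\log2-\log L-6.\tag{17}$$

In particular, $s\ge L/2$ for large $L$.

Let $r$ attain (3), and put $t=L-r$. Then $y_i=(1+i/t)^{-s}$ is a probability vector on $\{1,\dots,r\}$. We have $y_i\le\exp(-si/L)\le\exp(-i/2)$, so its first two moments $m_1,m_2$ are bounded by absolute constants. Also

$$1\le\int_0^\infty(1+z/t)^{-s}\,dz=\frac t{s-1},$$

so $t\ge s-1$.

Gibbs' inequality against the weights $2^{-i}/(1-2^{-r})$ bounds the entropy of $y$ from above. The inequality $\log(1+z)\ge z-z^2/2$ bounds it from below. Together they give

$$\frac st\Big(m_1-\frac{m_2}{2t}\Big)\le\sum_iy_i\log(1/y_i)\le m_1\log2-2^{-r}.$$

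Consequently,

$$s\le t\log2-\frac{t\,2^{-r}}{m_1}+O(1).\tag{18}$$

For every $z>0$, we have $r\log2+z2^{-r}\ge\log z$. Taking $z=t/m_1\asymp L$ in (18) gives $s\le L\log2-\log L+O(1)$. With (17), this proves the corollary.

Equations (17) and (18) also give $r\le\log_2L+O(1)$ and $(s+1)/t\le\log2+O(1/L)$. In the construction of A.3, therefore,

$$z_r=(1+r/t)^{-s-1}\ge\exp\big(-(s+1)r/t\big)\ge c/L$$

for large $L$. For bounded $L$ with $s>1$, the inequalities $1=\sum_iy_i\le rt$ and $s\le t+1$ keep $z_r$ bounded away from zero. Condition (14) thus holds whenever $\lambda\le c_0/L$, for an absolute $c_0>0$. $\square$

### A.7. Proof of Proposition 5

Let the first feature equal one with probability $(b-1)/k$, and let the other $k$ features be independent fair bits. If the first feature is zero, set $Y=0$. Otherwise let $Y$ be a uniformly random Boolean function of the other features.

Reading the first feature, and then the others when needed, has expected depth $b$ and zero loss. Each entry of the random table is absent from the sample with probability at least $1-n2^{-k}\ge1/2$. Its posterior is then fair, so any prediction has conditional loss at least $G$. Averaging gives $G(b-1)/(2k)$, and some fixed table attains at least this average. $\square$
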